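# RATE EXPONENTS OF WEIGHTED KERNEL REGRESSION FOR MORSE SURFACES

Claude

*Autonomous unpublished manuscript*

*Key Words and Phrases:* bias reduction; gradient flow; Morse function; Nadaraya-Watson estimator; nonnegative weights; rate of convergence.

## ABSTRACT

We study how fast the Nadaraya-Watson estimator in $d\ge2$ variables can converge when the observations carry nonnegative weights, adapted to the regression surface but independent of the errors. The design is random, the kernel is radial with compact support, and the loss is the interior integrated mean squared error. Rates are given up to a factor $n^{\epsilon}$. For every $C^\infty$ surface with nondegenerate critical points, weights improve the usual rate $n^{-4/(d+4)}$ to $n^{-5/(d+5)}$. For unimodal surfaces with a nondegenerate mode and $2+d/2$ derivatives they give $n^{-(d+4)/(2d+4)}$, which is faster than $n^{-1/2}$ in every dimension. For kernels such as the triweight and small bandwidths, no weights beat the latter rate on any surface with a nondegenerate interior extremum. For weights that are nearly constant within windows, we find the exact exponents of a family of surfaces. They vary continuously with the Hessian eigenvalues and approach $5/(d+5)$. With Gaussian errors, weights chosen by sample splitting attain these rates.

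## 1. INTRODUCTION

The Nadaraya-Watson (NW) estimator is a local average. In $d$ variables its integrated mean squared error (*IMSE*) is typically of order $n^{-4/(d+4)}$, however smooth the regression function $g$ may be. For $d=1$, Delicado and del Río (1997) attached a positive weight $w(t_i)$ to each observation. They found that the weights act on the bias as a change of the design density from $f$ to $wf$, and leave the leading variance alone. They noted that $wf\propto(g')^{-1/2}$ would cancel the leading bias, and then optimized over $w=f^\alpha$, which improves the constant. The ideal weight breaks down where $g'$ vanishes. We ask what rate weights can really give on a typical surface.

With $U=\log(wf)$, the leading bias in $d$ variables vanishes when

$$\Delta g+2\nabla g\cdot\nabla U=0. \tag{1}$$

Yoon et al. (2023) obtained an equation of this form for kernel density ratios, and solved it for two normal densities with common covariance. Equation (1) also reads $\operatorname{div}(e^{2U}\nabla g)=0$. Briane, Milton and Treibergs (2014) solved it in this form by integrating along the gradient flow, in the absence of critical points. Briane (2014) showed that extrema and saddles can obstruct it. Other relevant work includes Hall and Turlach (1999) on bias reduction by weights, Choi, Hall and Rousson (2000) on moving the data instead, and Einbeck and Augustin (2009) on design-dependent weights. We have not found in this literature the attainable rate for a surface with critical points.

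Write the best rate as $n^{-\gamma/(\gamma+d)}$, so that the classical value is $\gamma=4$. For a $C^\infty$ surface with nondegenerate critical points and an interior local extremum, and for kernels such as the triweight, we prove

$$5\le\gamma\le d+4 .$$

Section 2 gives the upper bound and Section 3 the lower one. Section 4 shows that unimodal surfaces attain $d+4$. Section 5 computes intermediate exponents, and shows that $5$ cannot be improved when the weights in each window have bounded ratios. Section 6 chooses the weights from data. Local polynomials of high degree converge faster on very smooth surfaces, but they use coefficients of both signs. Our subject is the estimator that remains an average.

The model is $Y_i=g(t_i)+e_i$, $i=1,\dots,n$, where the $t_i$ are independent with density $f$ on $\mathbb R^d$, $d\ge2$. Given the design, the errors are independent and centered, with variances $\sigma^2(t_i)$. The loss is measured on a closed box $D$, near which $f$ and $\sigma^2$ are continuous and positive. The kernel is a radial Lipschitz density $K$, positive for $|z|<1$ and zero for $|z|\ge1$.

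## 2. WEIGHTED NW ESTIMATORS

For weights $w_i\ge0$ and bandwidth $h$, put $z_i=(t_i-t)/h$ and

$$\hat g(t)=\sum_{i=1}^nW_i(t)Y_i,\qquad W_i(t)=\frac{w_iK(z_i)}{\sum_jw_jK(z_j)} .$$

The denominator is required to be positive on $D$. The weights may depend on $g$, $f$, $h$ and the design, but not on the errors. Conditionally on the design,

$$IMSE(w,h)=\int_Db^2(t)\,dt+\int_D\sum_i\sigma^2(t_i)W_i^2(t)\,dt,\qquad b(t)=\sum_iW_i(t)g(t_i)-g(t).$$

For $1<\Lambda<\infty$, let $\mathcal W(\Lambda)$ consist of the pairs $(w,h)$ such that $h\le1/\log n$ and $w_i\le\Lambda w_j$ whenever $t_i$ and $t_j$ lie within distance $h$ of the same point of $D$. In $\mathcal W(\infty)$ the second condition is dropped. Define

$$R_n(g,\Lambda)=\inf_{\mathcal W(\Lambda)}IMSE(w,h),\qquad \gamma_\Lambda(g)=\sup\left\{\gamma>0:\ R_n(g,\Lambda)=O_P\big(n^{-\gamma/(\gamma+d)}\big)\right\}.$$

The first result needs a condition on the edge of the kernel:

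$$c(1-|z|)^q\le K(z)\le C(1-|z|)^q\quad\text{for }|z|\le1,\text{ with some }q>2. \tag{2}$$

**Proposition 1** *Assume (2). Let $g$ be $C^2$ near an interior point of $D$ at which it has a local extremum with nonsingular Hessian. There are $c,h_0>0$ such that, for every $n$, every design, every $h\le h_0$ and all nonnegative weights,*

$$IMSE(w,h)\ge c\left(h^{d+4}+\frac1{nh^d}\right)\ge c\,n^{-(d+4)/(2d+4)} .$$

*In particular, $\gamma_\infty(g)\le d+4$.*

REMARKS:

1) The triweight and tricube kernels satisfy (2). The condition is used only in Proposition 1.

2) No regularity of the weights or of the design is assumed. Choosing the two jointly does not overcome the bound.

## 3. MORSE SURFACES

We call $g$ a Morse surface if it is $C^\infty$ near $D$ and all its critical points in $D$ have nonsingular Hessian. These functions form an open and dense set among smooth functions.

**Proposition 2** *For every Morse surface and every $\Lambda>1$, $\gamma_\Lambda(g)\ge5$. That is, for every $\epsilon>0$,*

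$$R_n(g,\Lambda)=O_P\big(n^{-5/(d+5)+\epsilon}\big).$$

REMARKS:

1) The exponent does not depend on the number of critical points, on their Hessians, or on how the gradient flow connects them. The constants do.

2) Solving (1) requires following the flow for a time of order $\log(1/h)$. Near saddles the solution then becomes too steep for a window of width $h$. But a gradient flow has zero topological entropy, so by Yomdin's theorem its *average* stretching is subexponential. This confines the steep region to volume $h^{1-\epsilon}$.

3) For the weights constructed here and in Sections 4 and 5, the ratios within windows tend to one. The integrated variance therefore keeps its classical form $(1+o_P(1))(nh^d)^{-1}\int K^2\int_D\sigma^2/f$.

## 4. UNIMODAL SURFACES

For $s>2$ and $A>0$, let $\mathcal U(s,A)$ be the set of functions $g$ on $\mathbb R^d$ with the following properties.

(a) The Hessian $\nabla^2g$ has Hölder norm at most $A$ in $C^{s-2}(\mathbb R^d)$.

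(b) There is a global minimum $t^*$. The ball of radius $1/A$ about $t^*$ lies in $D$, and $\nabla^2g\ge I/A$ on it.

(c) $|\nabla g(t)|\ge A^{-1}\min(|t-t^*|,A^{-1})$ for all $t$.

Conditions (b) and (c) express that there is a single, nondegenerate critical point. Convexity away from it is not required. A maximum is handled by changing the sign of $g$.

**Proposition 3** *Let $\Lambda>1$ and $0<\gamma<\min(2s,d+4)$. Then, uniformly over $g\in\mathcal U(s,A)$,*

$$R_n(g,\Lambda)=O_P\big(n^{-\gamma/(\gamma+d)}\big).$$

*If moreover $s\ge2+d/2$ and (2) holds, then $\gamma_\Lambda(g)=d+4$ for every $g\in\mathcal U(s,A)$ and every $\Lambda\in(1,\infty]$.*

REMARKS:

1) The exponent $(d+4)/(2d+4)$ exceeds $1/2$ for every $d$. For $d=10$ the classical rate is $n^{-2/7}$, the rate of Proposition 2 is $n^{-1/3}$, and the unimodal rate is $n^{-7/12}$.

2) For large $A$, the class $\mathcal U(s,A)$ contains all small $C^s$ perturbations of a quadratic that are supported in a fixed small cube away from its minimum. With Gaussian errors, no estimator then improves uniformly on $n^{-2s/(2s+d)}$ (Stone, 1982). So under (2), weighted NW estimators attain the minimax exponent on this class if and only if $s\le2+d/2$.

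## 5. INTERMEDIATE EXPONENTS

Write $t=(x,y)\in\mathbb R\times\mathbb R^{d-1}$ and consider

$$g_\kappa(x,y)=-\cos x+\frac\kappa2|y|^2 .$$

This surface has a minimum at $(0,0)$ and a saddle at $(\pi,0)$. Their Hessians are $\operatorname{diag}(\pm1,\kappa,\dots,\kappa)$.

**Proposition 4** *Let the interior of $D$ contain $[0,\pi]\times\{0\}$. Let $0<\kappa\le1/4$ and $1<\Lambda<\infty$, and put $m=(d-1)\kappa$ and $\lambda=\Lambda^2-1$.*

*(i) $\gamma_\Lambda(g_\kappa)\ge5+2m$.*

*(ii) If $m\lambda<2$, then*

$$\gamma_\Lambda(g_\kappa)\le5+2m+\frac{2m(1+m)\lambda}{2-m\lambda}.$$

*Consequently, $\lim_{\Lambda\downarrow1}\gamma_\Lambda(g_\kappa)=5+2(d-1)\kappa$, and $\lim_{\kappa\downarrow0}\gamma_\Lambda(g_\kappa)=5$ for every fixed $\Lambda<\infty$.*

REMARKS:

1) The surfaces $g_\kappa$ are all analytic and have the same critical points, with the same indices. Yet their limiting exponents fill the interval $(5,\,5+(d-1)/2]$. The best rate is thus not determined by smoothness, dimension and the types of the critical points.

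2) Proposition 2 is sharp for every finite $\Lambda$. We have not proved its sharpness for $\Lambda=\infty$, and we have no formula for the exponent of a general Morse surface.

## 6. DATA-DRIVEN WEIGHTS

Let $\tilde g$ be a pilot estimator computed from an independent sample. Let $\delta_n$ be the supremum of $|\tilde g-g|$ over a small fixed neighborhood of $D$. Choose $(\hat w,\hat h)\in\mathcal W(\Lambda)$ so that

$$J(w,h)=\int_D\Big(\sum_iW_i(t)\tilde g(t_i)-\tilde g(t)\Big)^2dt+\int_D\sum_iW_i^2(t)\,dt$$

is at most twice its infimum.

**Proposition 5** *For large $n$, conditionally on the design and the pilot sample,*

$$IMSE(\hat w,\hat h)\le C\big(R_n(g,\Lambda)+\delta_n^2\big),$$

*where $C$ depends only on $D$ and $\sigma^2$.*

REMARKS:

1) With Gaussian errors and $g\in C^s$, a local polynomial pilot based on $n$ observations gives $\delta_n^2=O_P((\log n/n)^{2s/(2s+d)})$ (Stone, 1982). Splitting the sample therefore attains the rates of Propositions 2, 3 and 4(i). For the $C^\infty$ surfaces, a pilot designed for any $s\ge2+d/2$ suffices.

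2) The rule needs no knowledge of $f$, $\sigma^2$ or the critical points. We make no claim about the cost of minimizing $J$.

## APPENDIX: PROOFS

Throughout, $c$ and $C$ are positive constants that may change from line to line. We write $X=\nabla g$, $Xu=X\cdot\nabla u$ and $F=-\Delta g/2$, so that (1) reads $XU=F$. The flow of $X$ is $\phi_\tau$. Let $\tilde K$ be the radial function, supported in the unit ball, with $\nabla\tilde K(z)=-zK(z)$. It is nonnegative, and $\int\tilde K=\mu_2:=\int z_1^2K(z)dz$.

If $N(t)$ design points lie within distance $h$ of $t$, then $\sum_iW_i^2(t)\ge1/N(t)$. Since $\int N\le Cnh^d$, the Cauchy-Schwarz inequality gives, for small $h$, any design and any weights,

$$\int_D\sum_i\sigma^2(t_i)W_i^2(t)\,dt\ge\frac c{nh^d}. \tag{3}$$

Let $\psi$ be Lipschitz and supported in the unit ball. Bernstein's inequality and a union bound over a grid of polynomial size give

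$$\sup_{t\in D}\ \sup_{n^{-1/(d+1)}\le h\le1/\log n}\Big|\frac1{nh^d}\sum_i\psi(z_i)-f(t)\int\psi\Big|\longrightarrow0\quad\text{in probability.} \tag{4}$$

**Proof of Proposition 1.**

By (3), it suffices to show that $\int_Db^2\ge ch^{d+4}$. Take the extremum to be a minimum at $0$, with $g(0)=0$. For small $h$, the function $G(v)=g(hv)/h^2$ satisfies $a|v|^2\le G(v)\le a'|v|^2$ on $|v|\le2$, with fixed $a,a'>0$. Put $\nu=\sum_iw_i\delta_{t_i/h}$ and

$$Z(u)=\int K(u-v)\,\nu(dv),\qquad M(u)=\int K(u-v)G(v)\,\nu(dv).$$

We must bound $\int_{|u|\le1}(M/Z-G)^2du$ below by a constant.

Fix radii with $\rho_3$, $\rho_2/\rho_3$ and $\rho_1/\rho_2$ small. Suppose the integral is less than a sufficiently small constant, depending on these radii. Then $|M/Z-G|\le a\rho_1^2$ at each of the following points:

- some $u_1$ with $|u_1|\le\rho_1$;
- some $u_2$ with $\rho_2/2\le|u_2|\le\rho_2$;
- some $2d$ points $u_{3,j}$, one within $\rho_3/(2\sqrt d)$ of each point $\pm\rho_3\mathbf e_k$, where the $\mathbf e_k$ are the coordinate vectors.

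At all these points $M/Z\le a/32$, while $G(v)\ge a/16$ for $1/4\le|v|\le2$. So at least half of $Z$ comes from the ball $|v|<1/4$. Normalize $\nu$ to give this ball mass one. Then $c\le Z\le C$ at the chosen points, and

$$M(u_1)\le C\rho_1^2,\qquad M(u_2)\ge c\rho_2^2,\qquad M(u_{3,j})\le C\rho_3^2 .$$

These constants, and those below, do not depend on the radii.

We claim that, for every $v$,

$$K(u_2-v)\le CK(u_1-v)+C(\rho_2/\rho_3)^q\sum_jK(u_{3,j}-v).$$

If $|v|\ge1+\rho_2$, the left side vanishes. If $|v|\le1-2\rho_2$, both $1-|u_1-v|$ and $1-|u_2-v|$ lie between $\frac12(1-|v|)$ and $\frac32(1-|v|)$, and (2) applies. In the remaining case, $K(u_2-v)\le C\rho_2^q$. Also, some $j$ has $u_{3,j}\cdot v\ge|v|\rho_3/(2\sqrt d)$. For this $j$ we get $|u_{3,j}-v|^2\le1-\rho_3/(4\sqrt d)$, and so $K(u_{3,j}-v)\ge c\rho_3^q$. This proves the claim.

Integrating it against $G\,d\nu$ gives $c\le C(\rho_1/\rho_2)^2+C(\rho_2/\rho_3)^{q-2}$. This is false when the two ratios are small enough. □

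For $U\in C^1$, define $E_U(t,z)=\exp\{U(t+hz)-U(t)\}$ and

$$\beta_U(t)=h^{-2}\int K(z)\,[g(t+hz)-g(t)]\,E_U(t,z)\,dz. \tag{5}$$

**Lemma 1** *Let $g$ be Lipschitz near $D$, and let $h=n^{-1/(\gamma+d)}$ with $\gamma\ge1$. Let $U=U_n$ be nonrandom, with $h|\nabla U|\to0$ uniformly near $D$. Put $w_i=e^{U(t_i)}/f(t_i)$ for $t_i$ near $D$. For every $\Lambda>1$, we have $(w,h)\in\mathcal W(\Lambda)$ with probability tending to one, and*

$$IMSE(w,h)=O_P\Big(h^4\int_D\beta_U^2+h^\gamma\Big).$$

**Proof.** The ratios of weights within windows tend to one uniformly. With (4), this gives the first assertion. It also gives the variance formula in Remark 3 of Section 3, which is of order $h^\gamma$.

Multiply the numerator and denominator of

$$b(t)=\frac{\sum_iw_iK(z_i)[g(t_i)-g(t)]}{\sum_iw_iK(z_i)}$$

by $e^{-U(t)}/(nh^d)$. By (4), the denominator tends to one uniformly. The numerator has mean $h^2\beta_U(t)$ and variance at most $Ch^2/(nh^d)$. Integrate over $D$ and apply Markov's inequality. □

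We need an exact form of (5) for $g\in C^2$. Put

$$P(t,z)=\int_0^1\nabla^2g(t+vhz)z\,dv,\qquad Q(t,z)=\int_0^1(1-v)\,z^{\mathrm T}\nabla^2g(t+vhz)z\,dv .$$

Then $g(t+hz)-g(t)=hX(t)\cdot z+h^2Q$ and $X(t)=X(t+hz)-hP$. Integrating by parts with $zK=-\nabla\tilde K$, we obtain

$$\beta_U(t)=\int\Big\{\tilde K(z)\big[(XU)(t+hz)-hP\cdot\nabla U(t+hz)\big]+K(z)Q\Big\}E_U(t,z)\,dz. \tag{6}$$

In the next two lemmas, $g$ is a $C^\infty$ function on a flat torus with nondegenerate critical points. We fix small balls, with disjoint closures, centered at the critical points. Those at the maxima are forward invariant under the flow, and those at the minima are backward invariant.

**Lemma 2** *The set of $t$ for which $\phi_T(t)$ is not in a ball at a maximum has volume at most $Ce^{-c_0T}$, for some $c_0>0$. The same holds for $\phi_{-T}$ and the minima.*

**Proof.** First consider the ball at a critical point that is not a maximum, with Hessian $H$. The difference $v$ of two orbits in this ball satisfies $\dot v=\bar Hv$, where $\bar H$ is close to $H$. Hence

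$$\frac d{d\tau}v^{\mathrm T}Hv=2v^{\mathrm T}H\bar Hv\ge c|v|^2\ge c\,v^{\mathrm T}Hv .$$

Suppose both orbits stay in the ball for a time $S$, and $v(0)$ is an eigenvector of $H$ with positive eigenvalue. Then $|v(0)|\le Ce^{-cS}$. By Fubini's theorem, the points that stay in the ball for a time $S$ have volume at most $Ce^{-c_1S}$.

Along an orbit, $g$ increases at rate $|X|^2$. So the total time spent outside the concentric balls of half the radius is bounded. Each passage from a smaller ball to the boundary of the larger one takes a time bounded below. Therefore, apart from a set of bounded length, $[0,T]$ consists of a bounded number of intervals $[s_j,s_j+d_j]$, during each of which the orbit stays in one ball. If $\phi_T(t)$ is not in a ball at a maximum, none of these balls is at a maximum.

Fix a large $B$. If $d_j\le B(s_j+T_0)$ for all $j$, induction on $j$ gives $T\le C_B(T_0+1)$. Take $T_0=T/(2C_B)$. Then, for large $T$, some $j$ has $d_j>B(s_j+T_0)$. With $k=\lceil s_j\rceil$, the point $\phi_k(t)$ stays in one ball for a time at least $B(k-1+T_0)-1$.

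The map $\phi_{-k}$ multiplies volumes by at most $e^{C_1k}$. So the volume in question is at most

$$C\sum_{k\ge0}e^{C_1k}e^{-c_1B(k+T_0)} .$$

Choosing $c_1B>C_1$ proves the first statement. The second follows by replacing $g$ with $-g$. □

**Lemma 3** *For every $\epsilon>0$ and all real $\tau$, $\int\|D\phi_\tau(t)\|\,dt\le C_\epsilon e^{\epsilon|\tau|}$.*

**Proof.** We use the following theorem of Yomdin (1987). If $\Phi$ is a $C^\infty$ diffeomorphism of a compact manifold and $S$ is a compact $C^\infty$ submanifold, then $\limsup_k k^{-1}\log\operatorname{vol}\Phi^k(S)$ is at most the topological entropy of $\Phi$.

Apply it to $\Phi=\mathrm{id}\times\phi_1$, with $S$ the diagonal. Since $g$ increases strictly along nonconstant orbits, every recurrent point of $\Phi$ is fixed. All invariant measures are thus carried by fixed points, and the entropy is zero by the variational principle (Walters, 1982). Now $\Phi^k(S)$ is the graph of $\phi_k$, whose volume is

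$$\int\det\big(I+D\phi_k^{\mathrm T}D\phi_k\big)^{1/2}\ge\int\|D\phi_k\| .$$

Noninteger times change the bound by a constant factor. Negative times follow by replacing $g$ with $-g$. □

**Proof of Proposition 2.**

Extend $g$ from a neighborhood of $D$ to a smooth function on a large flat torus. A generic perturbation supported away from $D$ makes all critical points nondegenerate. Norms below are taken on this torus.

Let $\chi$ be smooth, equal to $0$ on the balls at the minima and to $1$ on those at the maxima. Put $F_1=\chi F$, $F_2=F-F_1$, $L=\log(1/h)$ and $T=L/c_0$. Define

$$u=\int_0^TF_1\circ\phi_{-\tau}\,d\tau-\int_0^TF_2\circ\phi_\tau\,d\tau .$$

Then $Xu=F-F_1\circ\phi_{-T}-F_2\circ\phi_T$. Lemmas 2 and 3 give, for every $\epsilon>0$,

$$\|u\|_\infty\le CL,\qquad\|Xu-F\|_2^2\le Ch,\qquad\|\nabla u\|_1\le C_\epsilon h^{-\epsilon}.$$

Let $\psi_r$ be a standard mollifier of radius $r=hL^2$, and take $U=u*\psi_r$. Then $h\|\nabla U\|_\infty\le C/L$, and

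$$h^2\|\nabla U\|_2^2\le h^2\|\nabla U\|_\infty\|\nabla u\|_1\le C_\epsilon h^{1-\epsilon}.$$

As in DiPerna and Lions (1989), write $XU=(Xu)*\psi_r+\Gamma$, where

$$\Gamma(t)=\int\psi_r(t-v)\,[X(t)-X(v)]\cdot\nabla u(v)\,dv .$$

Directly, $\|\Gamma\|_1\le Cr\|\nabla u\|_1$. After an integration by parts, $\|\Gamma\|_\infty\le C\|u\|_\infty$. Hence $\|\Gamma\|_2^2\le C_\epsilon L^3h^{1-\epsilon}$. Since $|F*\psi_r-F|\le Cr$, it follows that $\|XU-F\|_2^2\le C_\epsilon h^{1-2\epsilon}$.

In (6), write $XU=F+(XU-F)$. Observe that

$$\int\{\tilde K(z)F(t+hz)+K(z)Q\}\,dz=O(h),\qquad|E_U-1|\le Ch\int_0^1|\nabla U(t+vhz)|\,dv .$$

Minkowski's inequality now gives

$$\|\beta_U\|_2\le C\big(\|XU-F\|_2+h\|\nabla U\|_2+h\big).$$

So $h^4\|\beta_U\|_2^2\le C_\epsilon h^{5-2\epsilon}$, and Lemma 1 applies with $\gamma=5-2\epsilon$. □

To go beyond the exponent 5 we cancel the bias to all orders outside a small set. Fix $\epsilon\in(0,1)$, and put $r=h^{1-\epsilon}$, $\vartheta=h/r$ and, from here through the proof of Proposition 4(i), $L=\log(1/r)$.

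Let $r_1(t),\dots,r_d(t)$ be 1-Lipschitz functions, at least equal to $r$, and bounded on compact sets uniformly in $h$. Let $\mathcal S$ be the set of families of smooth functions $\varphi$, indexed by small $h$, such that on each compact set and for each multi-index $\alpha$

$$|\partial^\alpha\varphi|\le C_\alpha L^{C_\alpha}\prod_jr_j^{-\alpha_j}.$$

We write $\varphi\in\vartheta^k\mathcal S$ when $\vartheta^{-k}\varphi\in\mathcal S$. The domain may be $\mathbb R^d$ or the cylinder obtained by making one coordinate periodic.

**Lemma 4** *Let the entries of $\nabla^2g$ belong to $\mathcal S$, where $g$ may depend on $h$. Let $B\subset D$ be a measurable set, also depending on $h$. Assume that for each $\varphi\in\mathcal S$ there is $a\in\mathcal S$ with $Xa\in\mathcal S$ and $Xa=\varphi$ on $D\setminus B$. Then, for every $N$, there is $U\in\mathcal S$ with*

$$\int_D\beta_U^2\le CL^C\operatorname{vol}(B)+Ch^N .$$

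*In particular, $h|\nabla U|\to0$ uniformly near $D$.*

**Proof.** The set $\mathcal S$ is an algebra, and $h\partial_j$ maps it into $\vartheta\mathcal S$. Since $h\le r_j/2$ for small $h$, translation by $hz$ preserves $\mathcal S$, uniformly for $|z|\le1$. Consequently $P,Q\in\mathcal S$, and $\varphi(\cdot+hz)-\varphi\in\vartheta\mathcal S$ for $\varphi\in\mathcal S$. Every power of $L$ is $o(1/\vartheta)$, so $a\in\vartheta^k\mathcal S$ with $k\ge0$ implies $E_a-1\in\vartheta^{k+1}\mathcal S$.

Suppose $U,XU\in\mathcal S$ and $a,Xa\in\vartheta^k\mathcal S$. Using $E_{U+a}=E_UE_a$ in (6), we find

$$\beta_{U+a}-\beta_U-\mu_2Xa\in\vartheta^{k+1}\mathcal S. \tag{7}$$

Indeed, the braces in (6) for $U$ lie in $\mathcal S$, and their contribution changes by a multiple of $E_a-1$. The new term $hP\cdot\nabla a$ lies in $\vartheta^{k+1}\mathcal S$. Finally, $(Xa)(t+hz)E_UE_a$ differs from $(Xa)(t)$ by an element of $\vartheta^{k+1}\mathcal S$.

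We construct $U_k$ with $U_k,XU_k\in\mathcal S$ and $\beta_{U_k}=p_k+q_k$, where $p_k\in\mathcal S$ vanishes on $D\setminus B$ and $q_k\in\vartheta^k\mathcal S$. Start with $U_0=p_0=0$. Given $U_k$, the hypothesis provides $a$ with $a,Xa\in\vartheta^k\mathcal S$ and $\mu_2Xa=-q_k$ on $D\setminus B$. Put $U_{k+1}=U_k+a$ and $p_{k+1}=p_k+q_k+\mu_2Xa$. By (7), $q_{k+1}\in\vartheta^{k+1}\mathcal S$. Stop when $2k\epsilon>N$. □

**Proof of Proposition 3.**

Let $\Psi$ be smooth and compactly supported, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Put $G=g*\Psi_r$, where $\Psi_r=r^{-d}\Psi(\cdot/r)$. Uniformly over the class,

$$\|G-g\|_\infty\le Cr^s,\quad\|\nabla G-\nabla g\|_\infty\le Cr,\quad\|\nabla^2G-\nabla^2g\|_\infty\to0,\quad\|\partial^\alpha\nabla^2G\|_\infty\le C_\alpha r^{-|\alpha|}.$$

We apply Lemma 4 to $G$, with all $r_j=r$. Thus $X$ and $\phi_\tau$ now refer to $G$.

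For small $r$, $G$ has a critical point $t_r$ within $Cr$ of $t^*$. On the ball $\Omega$ of radius $1/(2A)$ about $t_r$ we have $\nabla^2G\ge I/(2A)$. Outside $\Omega$ we have $|\nabla G|\ge c$. Since $G$ is bounded below, backward orbits from a compact set reach $\Omega$ in bounded time. They then stay in $\Omega$, where the backward flow contracts exponentially.

Hence these orbits stay within distance $r$ of $t_r$ after a time $CL$. Moreover, the linearized backward flow is bounded along any segment of them. The variational equations then give, by induction on $|\alpha|\ge1$,

$$|\partial^\alpha\phi_{-\tau}|\le C_\alpha(1+\tau)^{|\alpha|-1}r^{1-|\alpha|},\qquad\tau\ge0. \tag{8}$$

In the induction step, each forcing term is a derivative of $X$ of order $j\ge2$ times $j$ lower derivatives of the flow. It is therefore at most $C(1+\tau)^{|\alpha|-j}r^{1-|\alpha|}$, and one integration in time gives (8).

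Let $B$ be the ball of radius $2r$ about $t_r$. Given $\varphi\in\mathcal S$, multiply it by a cutoff at scale $r$ to obtain $\varphi_1\in\mathcal S$ that equals $\varphi$ outside $B$ and vanishes within distance $r$ of $t_r$. Put

$$a=\int_0^\infty\varphi_1\circ\phi_{-\tau}\,d\tau .$$

Then $Xa=\varphi_1$. On compact sets only $\tau\le CL$ contributes, so (8) and the chain rule show that $a\in\mathcal S$.

Lemma 4 now provides $U$. By (5), replacing $G$ with $g$ changes $\beta_U$ by at most $Cr^s/h^2$. For $N$ large we obtain

$$h^4\int_D\beta_U^2\le C\big(r^{2s}+L^Ch^4r^d\big),$$

with constants uniform over $\mathcal U(s,A)$. If $\gamma<\min(2s,d+4)$ and $\epsilon$ is small, the right side is $O(h^\gamma)$. Lemma 1 gives the first assertion. The second follows from Proposition 1. □

**Proof of Proposition 4(i).**

We work on the cylinder where $x$ has period $2\pi$, and take

$$r_1=r+|\sin x|,\qquad r_2=\dots=r_d=r+|y| .$$

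The operator $X=\sin x\,\partial_x+\kappa\,y\cdot\nabla_y$ preserves $\mathcal S$. Its flow is given by $\tan(x_\tau/2)=e^\tau\tan(x/2)$ and $y_\tau=e^{\kappa\tau}y$. We verify the hypothesis of Lemma 4 for the part of $B_1\cup B_2$ that lies in $D$, where

$$B_1=\{|x|\le Cr,\ |y|\le Cr^{2\kappa}\},\qquad B_2=\{|x-\pi|\le Cr,\ |y|\le Cr^{1-2\kappa}\}.$$

Since $\kappa\le1/4$, this set has volume $O(r^{1+2m})$. Lemmas 4 and 1 will then prove (i), as $\epsilon$ is arbitrary.

Put

$$\xi=\log|\tan(x/2)|,\qquad\eta=\kappa^{-1}\log|y|,\qquad\zeta=\xi-\eta .$$

Then $X\xi=X\eta=1$, $X\zeta=0$ and $|\sin x|=1/\cosh\xi$. Fix $C_2\ge0$ such that $\eta<C_2$ on $D$. It suffices to construct $a$ on $\{\eta\le C_2\}$, and then multiply it by a fixed cutoff in $y$ equal to one near $D$. Using cutoffs that do not alter $\varphi$ on $D\setminus B_1$, we may assume that $\varphi$ vanishes for $\eta\ge C_2$ and within distance $r$ of the origin.

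*Two partial solutions.* For any fixed $C$, define

$$a^-=\int_0^\infty\varphi\circ\phi_{-\tau}\,d\tau\quad\text{on }\{\xi\le L+C\},$$

$$a^+=-\int_0^\infty\varphi\circ\phi_\tau\,d\tau\quad\text{on }\{\xi\ge-L-C,\ \eta\ge-L/\kappa-C\}.$$

Both solve $Xa^\pm=\varphi$, and in both only a time interval of length $O(L)$ contributes. They satisfy the bounds of $\mathcal S$ on their domains. This follows from the chain rule and the estimates

$$|\partial_x^jx_\tau|\le C_j\frac{r+|\sin x_\tau|}{(r+|\sin x|)^j}\quad(j\ge1),\qquad e^{\kappa\tau}\le C\frac{r+|y_\tau|}{r+|y|},$$

which hold on each domain for the sign of $\tau$ used there.

The second estimate is immediate if $\tau\le0$ or $|y|\ge cr$. For the first, repeated differentiation of $\partial_xx_\tau=\sin x_\tau/\sin x$ gives $|\partial_x^jx_\tau|\le C_j|\sin x_\tau|/|\sin x|^j$. This suffices where $|\sin x|\ge cr$. At the remaining points of each domain, $x$ is near the fixed point toward which the flow moves. There $|\partial_x^jx_\tau|\le C_j$, which also suffices.

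*Gluing.* Let $\chi$ be smooth, zero on $(-\infty,0]$ and one on $[1,\infty)$. Put $\zeta_1=L/\kappa-L$ and $\eta_1=2L-L/\kappa$, so that $\zeta_1+\eta_1=L$. Define

$$\theta=\chi(\xi+L)\,\chi(\zeta-L)\,\big[1-\chi(\zeta-\zeta_1)\chi(\eta_1-\eta)\big],$$

extended by continuity to the points where $\xi$ or $\eta$ is infinite.

On the support of $\theta$ we have $\xi\ge-L$, and either $\zeta\le\zeta_1+1$ or $\eta\ge\eta_1-1$. In both cases $\eta\ge-L/\kappa-1$. Furthermore,

$$\theta=1-\chi(\eta_1-\eta)\quad\text{when }\xi\ge L+1+C_2. \tag{9}$$

So $\theta$ depends on $x$ only where $|\sin x|\ge cr$, and on $y$ only where $|y|\ge cr$. Hence $\theta\in\mathcal S$, and so is

$$a=\theta\,a^++(1-\theta)\big[1-\chi(\xi-L-1-C_2)\big]a^- .$$

Since $X\zeta=0$, the derivative $X\theta$ can be nonzero in only two cases.

- We have $\xi\le-L+1$ and $\zeta\ge L$. Then $\eta\le-2L+1$, and the point is in $B_1$.
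- We have $\eta_1-1\le\eta\le\eta_1$ and $\zeta\ge\zeta_1$. Then $\xi\ge L-1$, and the point is in $B_2$.

By (9), the last cutoff in $a$ has an effect only where $\xi\ge L+1+C_2$ and $\eta\le\eta_1$, which is again inside $B_2$. Therefore $Xa=\varphi$ outside $B_1\cup B_2$. □

**Proof of Proposition 4(ii).**

Now put $L=\log(1/h)$. Fix $\Lambda'>\Lambda$ with $\lambda'=\Lambda'^2-1<2/m$, and a number

$$A'>\frac{2(1+m)\lambda'}{2-m\lambda'} .$$

We show that, with probability tending to one, all $(w,h)\in\mathcal W(\Lambda)$ with $h\ge n^{-1/(d+1)}$ satisfy

$$\int_Db^2\ge h^{5+2m+mA'+o(1)} \tag{10}$$

uniformly. Together with (3), which also disposes of smaller $h$, this proves (ii).

Define

$$Z=\sum_iw_iK(z_i),\quad\tilde Z=\sum_iw_i\tilde K(z_i),\quad U=\log\tilde Z,\quad\Sigma_j=\tilde Z^{-1}\sum_iw_iK(z_i)z_{ij}^2 ,$$

where $z_{ij}$ is the $j$th coordinate of $z_i$. Note that $h\nabla\tilde Z=\sum_iw_iK(z_i)z_i$. By (4) and the bound on the ratios of the weights, with probability tending to one,

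$$1/\Lambda'\le\Sigma_j\le\Lambda',\qquad Z/\tilde Z\le C,\qquad h|\nabla U|\le C$$

throughout $D$. A Taylor expansion of $g_\kappa$ in the bias gives

$$XU=-\frac12\Big(\Sigma_1\cos x+\kappa\sum_{j\ge2}\Sigma_j\Big)+O\big(h+|b|/h^2\big). \tag{11}$$

Let $T=A'L$. For $x_0\in[h/L,2h/L]$, let $S=2\log\cot(x_0/2)=(2+o(1))L$. This is the time the flow takes from $x_0$ to $\pi-x_0$. Let $S^*$ be its largest value, and let $\Pi$ be the set of $(x_0,y_0)$ with $x_0$ as above and $|y_0|\le c\,e^{-\kappa(T+S^*)}$. Then $\operatorname{vol}(\Pi)=h^{1+2m+mA'+o(1)}$. For small $c$, the following four paths lie in $D$:

1. $(x_0,e^{\kappa\tau}y_0)$, for $0\le\tau\le T$;
2. $\phi_\tau(x_0,e^{\kappa T}y_0)$, for $0\le\tau\le S$;
3. $\phi_\tau(x_0,y_0)$, for $0\le\tau\le S$;
4. $(\pi-x_0,e^{\kappa(S+\tau)}y_0)$, for $0\le\tau\le T$.

Let $I_1,\dots,I_4$ be the increments of $U$ along them. Path 1 followed by path 2 has the same endpoints as path 3 followed by path 4. Hence $I_4-I_1=I_2-I_3$.

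On paths 2 and 3, $dU/d\tau=XU$. On paths 1 and 4, $dU/d\tau=XU-\sin x\,\partial_xU=XU+O(1/L)$. Let $\mathcal B$ be the sum of the integrals $\int|b|\,d\tau$ over the four paths. On path 1 we have $\cos x=1+o(1)$, and on path 4 we have $\cos x=-1+o(1)$. Paths 2 and 3 have the same first coordinate at each time. So (11) gives

$$I_4-I_1\ge\frac T{\Lambda'}\Big(1-\frac{m\lambda'}2\Big)-o(L)-\frac{C\mathcal B}{h^2},$$

$$I_2-I_3\le\frac{S(1+m)\lambda'}{2\Lambda'}+o(L)+\frac{C\mathcal B}{h^2}.$$

By the choice of $A'$, this forces $\mathcal B\ge cLh^2$. The total duration of the paths is $O(L)$, so the sum of the integrals $\int b^2d\tau$ over them is at least $cLh^4$.

Fix a path and a time $\tau$. The map sending $(x_0,y_0)$ to the corresponding point is injective and has absolute Jacobian at least one. For paths 2 and 3 this uses $\partial x_\tau/\partial x_0=\sin x_\tau/\sin x_0\ge1$, which holds because $x_0\le x_\tau\le\pi-x_0$. Integrating over $\Pi$ therefore yields

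$$cLh^4\operatorname{vol}(\Pi)\le CL\int_Db^2 ,$$

which is (10). □

**Proof of Proposition 5.**

The $W_i(t)$ are nonnegative and sum to one. So replacing $g$ with $\tilde g$ changes $b(t)$ by at most $2\delta_n$. Since $\sigma^2$ is bounded above and below near $D$, every $(w,h)\in\mathcal W(\Lambda)$ satisfies

$$IMSE\le C(J+\delta_n^2),\qquad J\le C(IMSE+\delta_n^2).$$

Apply the first inequality at $(\hat w,\hat h)$, and take the infimum in the second. □

## BIBLIOGRAPHY

Briane, M. (2014). "Isotropic realizability of electric fields around critical points". *Discrete Contin. Dyn. Syst. Ser. B*, **19**, 353–372.

Briane, M., Milton, G. W. and Treibergs, A. (2014). "Which electric fields are realizable in conducting materials?". *ESAIM Math. Model. Numer. Anal.*, **48**, 307–323.

Choi, E., Hall, P. and Rousson, V. (2000). "Data sharpening methods for bias reduction in nonparametric regression". *Ann. Statist.*, **28**, 1339–1355.

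Delicado, P. and del Río, M. (1997). "Weighted nonparametric regression". *Commun. Statist.-Theory and Meth.*, **26**, 2983–2998.

DiPerna, R. J. and Lions, P.-L. (1989). "Ordinary differential equations, transport theory and Sobolev spaces". *Invent. Math.*, **98**, 511–547.

Einbeck, J. and Augustin, T. (2009). "On design-weighted local fitting and its relation to the Horvitz-Thompson estimator". *Statist. Sinica*, **19**, 103–123.

Hall, P. and Turlach, B. A. (1999). "Reducing bias in curve estimation by use of weights". *Comput. Statist. Data Anal.*, **30**, 67–86.

Stone, C. J. (1982). "Optimal global rates of convergence for nonparametric regression". *Ann. Statist.*, **10**, 1040–1053.

Walters, P. (1982). *An Introduction to Ergodic Theory.* Springer-Verlag, New York.

Yomdin, Y. (1987). "Volume growth and entropy". *Israel J. Math.*, **57**, 285–300.

Yoon, S., Park, F. C., Yun, G., Kim, I. and Noh, Y.-K. (2023). "Variational weighting for kernel density ratios". *Advances in Neural Information Processing Systems*, **36**.
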